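\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cp}{\mathrm{c_p}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ro}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Half a derivative in variance estimates\\ with reflection invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barthe and Cordero-Erausquin bounded variances under a reflection-invariant log-concave measure by Dirichlet energies along the lines orthogonal to the mirrors. We determine how far these energies can be weakened. For every finite reflection group of $\R^n$ fixing only the origin, if $s\in[0,1]$ derivatives are used along each line, the best constant valid for all invariant log-concave measures is of order $\sum_{k\le n}k^{-2s}$. It is thus dimension-free exactly when $s>1/2$, and the associated Gibbs sampler has worst-case spectral gap of order $n^{-2}$. For measures which are not even, the upper bound uses the recent solution of the KLS conjecture. If general isometries are allowed in place of reflections, no $s<1$ gives a dimension-free estimate.
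\end{abstract}

\section{Introduction}

The variance of a function of many variables can often be estimated from its behaviour along lines. For product measures this is the Efron--Stein inequality \cite{ES}, which involves only the variances along coordinate lines. For log-concave measures, symmetry can take the place of independence. This was discovered by Klartag \cite{K} for unconditional convex bodies, and developed by Barthe and Cordero-Erausquin \cite{BCE} for general invariances. Their estimates ask for some regularity along the lines, and our aim is to find out how much is needed.

Let $W$ be a finite reflection group of $\R^n$ whose only fixed point is the origin. Choose a unit normal $v$ for each of its reflections $S_v$. We call these vectors the roots, and denote their set by $\Ro$. The irreducible factors of $W$ act on orthogonal subspaces $V_j$. For a root $v\in V_j$ set $c_v=\dim V_j/\mathrm{card}(\Ro\cap V_j)$. Then (see \cite[Appendix]{BCE})
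\begin{equation}\label{dec}
\sum_{v\in\Ro}c_v\,v\otimes v=\id,\qquad \sum_{v\in\Ro}c_v=n .
\end{equation}
The unconditional case corresponds to $\Ro=\{e_1,\dots,e_n\}$ and $c_v=1$.

Let $\mu$ be a $W$-invariant log-concave probability measure. Its conditional measure $\mu_{x,v}$ on the line $x+\R v$ is even and log-concave in the coordinate along $v$. Write $\cp(\nu)$ for the Poincar\'e constant of a probability measure $\nu$, the best constant in $\var_\nu(g)\le\cp(\nu)\int|\nabla g|^2d\nu$. It is proved in \cite[Section 5]{BCE} that every locally Lipschitz $f\in L^2(\mu)$ satisfies
\begin{equation}\label{bce}
\var_\mu(f)\le C_W\sum_{v\in\Ro}c_v\int\cp(\mu_{x,v})\,(\partial_vf(x))^2\,d\mu(x).
\end{equation}
The constant depends on a spectral gap of $W$. It equals $2$ in the cases computed there, and in fact for every $W$ (see the Appendix).

There is a natural scale of stronger statements. For a log-concave probability measure $\nu$ on $\R$, let $\Lambda_\nu$ be the non-negative self-adjoint operator on $L^2(\nu)$, with domain $H^1(\nu)$, such that
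$$\|\Lambda_\nu g\|^2_{L^2(\nu)}=\cp(\nu)\int (g')^2d\nu .$$
It vanishes on constants, and the rest of its spectrum lies in $[1,\infty)$. If $\nu$ is uniform on a segment, it multiplies the $k$-th cosine by $k$. Call a function $m:[1,\infty)\to[1,\infty)$ \emph{admissible} if $m(1)=1$, $m$ is non-decreasing and $m(t)/t^2$ is non-increasing. With the convention $m(0)=0$, define
\begin{equation}\label{energy}
\En_m(f)=\sum_{v\in\Ro}c_v\int\big\|m(\Lambda_{\mu_{x,v}})^{1/2}f\big\|^2_{L^2(\mu_{x,v})}\,d\mu(x)\in[0,\infty].
\end{equation}
For $m(t)=t^{2s}$ with $s\in[0,1]$, this energy measures $s$ derivatives along the lines, and we denote it by $\En^{(s)}$. Thus $\En^{(1)}$ is the sum in \eqref{bce}, while
$$\En^{(0)}(f)=\sum_{v\in\Ro}c_v\int\var_{\mu_{x,v}}(f)\,d\mu(x)$$
is the Efron--Stein energy. Every admissible $m$ gives $\En^{(0)}\le\En_m\le\En^{(1)}$.

Let $C(W,m)$ be the least constant such that $\var_\mu(f)\le C(W,m)\,\En_m(f)$ for all $W$-invariant log-concave $\mu$ and all locally Lipschitz $f\in L^2(\mu)$. Our main result (Theorems \ref{th:lower} and \ref{th:upper}) is that, for every such group $W$ and every admissible $m$,
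\begin{equation}\label{main}
c\,\sigma_m(n)\le C(W,m)\le C\,\sigma_m(n),\qquad\text{where}\quad \sigma_m(n):=\sum_{k=1}^n\frac1{m(k)},
\end{equation}
and $c,C>0$ are universal. Hence \eqref{bce} improves to a dimension-free estimate by $\En_m$ if and only if $\sum_k1/m(k)<\infty$. For the energy $\En^{(s)}$ with $s$ fixed, the best constant is of order
$$1\quad\text{if } s>\tfrac12,\qquad\quad \log(n+1)\quad\text{if } s=\tfrac12,\qquad\quad n^{1-2s}\quad\text{if } s<\tfrac12 .$$
For each group, one measure gives the lower bound for all $m$. In the unconditional case it is the measure with density proportional to $e^{-\|x\|_\infty}$.

The closest earlier result is Klartag's \cite[Corollary 4 in the arXiv version]{K}. It bounds the variance of an unconditional function on an unconditional convex body by its deviations from its values at the endpoints of the coordinate chords. By expanding in cosines, one deduces for such bodies the upper bound in \eqref{main} with the full series $\sum_{k\ge1}1/m(k)$ in place of $\sigma_m(n)$. So that case is essentially due to him, and our proof uses his $H^{-1}$ method, in the form given by Barthe and Klartag \cite{BK}. What we add is the lower bound, the truncation of the series at $k=n$, without which nothing is obtained for $s\le1/2$, and the passage to all reflection groups and log-concave measures. Other weighted inequalities with one full derivative were obtained by transport in \cite{CG}. Fractional Poincar\'e inequalities based on the $n$-dimensional generator appear in \cite{MRS}. Our question is different because the operators attached to different directions do not commute.

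The spectral gap bounds that \cite{K,BCE} drew from symmetry have been superseded by the solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture. We refer to Mikulincer and Zadik \cite{MZ} for the unconditional case, and to Bizeul, Klartag and Lehec \cite{BKL}, who build on work of Song and Zhang, for the general one. Estimates along lines, in contrast, can fail without symmetry even for isotropic measures in the plane (Remark \ref{rem:nosym}). We use \cite{BKL} once, in the upper bound for measures which are not even. When $-\id\in W$, and in particular in the unconditional case, \eqref{main} does not depend on it.

\bigskip

Here is the plan. Section \ref{sec:line} contains the one-dimensional estimates in which $\sigma_m(n)$ appears. Section \ref{sec:lower} constructs the extremal examples. In Section \ref{sec:layer} we smooth the density at scale $1/n$ and control what is lost in doing so. This leads to the upper bound in Section \ref{sec:upper}. Section \ref{sec:gibbs} applies the case $s=0$ to the Gibbs sampler. Section \ref{sec:other} returns to the general isometries allowed in \cite{BCE}, for which no improvement of this kind is possible. The Appendix computes the spectral gap of a reflection group.

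\bigskip

We end with some conventions. Log-concave measures are assumed to have a density. The notation $A\lesssim B$ means $A\le CB$ with $C$ universal, and so independent of $n$, $W$, $\mu$ and $m$. We write $A\approx B$ if $A\lesssim B\lesssim A$. If $K$ is a convex body with $0$ in its interior, $\|\cdot\|_K$ is its gauge, which need not be even. From now on $W$ is a group as above and $m$ is admissible.

\section{Generalities on energies along lines}\label{sec:line}

Let $p$ be an even log-concave function on $\R$ with $0<\int p<\infty$. Let $\nu$ be the probability measure proportional to $p$, and $\Lambda=\Lambda_\nu$. It is convenient not to normalize, so we set
$$\|g\|_p^2=\int g^2p,\qquad Q_p(g)=\|m(\Lambda)^{1/2}g\|_p^2,\qquad \ell(p)=\frac1{p(0)}\int p .$$
The space $H^1(p)$ consists of the $g\in L^2(p)$ which are locally absolutely continuous in the interior of the support, with $g'\in L^2(p)$. We denote by $L_0^2(p)$ the functions of mean zero. The form $Q_p$ is unchanged by adding constants, and dominates $\|\cdot\|_p^2$ on $L^2_0(p)$. The following properties of the width $\ell(p)$ are classical.

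\begin{fact}\label{fact:1d}
With $\ell=\ell(p)$, we have $\ell^2/12\le\cp(\nu)\le\ell^2$. Moreover, if $t\ge0$ and $p(t)>0$,
$$t\le\frac\ell2\Big(1+\log\frac{p(0)}{p(t)}\Big)\qquad\text{and}\qquad\int_t^\infty p\le\frac\ell2\,p(t).$$
\end{fact}

\begin{proof}
The density of $\nu$ is at most $1/\ell$, so its variance is at least $\ell^2/12$. Its Cheeger constant is twice its density at the median \cite{Bo1}, namely $2/\ell$, and Cheeger's inequality gives $\cp(\nu)\le\ell^2$. If $\Delta=\log(p(0)/p(t))$, log-concavity gives $\ell/2\ge t\int_0^1e^{-\Delta u}du\ge t/(1+\Delta)$. The last claim follows from $p(t+u)p(0)\le p(t)p(u)$ for $u\ge0$.
\end{proof}

In particular,
\begin{equation}\label{hLh}
\|h\|_p^2+\ell\,\|h\|_p\|h'\|_p\lesssim\|h\|_p\|\Lambda h\|_p\qquad\text{for } h\in H^1(p)\cap L_0^2(p).
\end{equation}
We shall meet two quantities which behave like boundary values smoothed at scale $1/n$. The next lemma applies to both.

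\begin{lemma}\label{lem:dyadic}
Let $T$ be a seminorm on $L^2_0(p)$ and $A\ge0$. Assume that $T(h)^2\le An\|h\|_p^2$ for all $h$, and that $T(h)^2\le A\|h\|_p\|\Lambda h\|_p$ when $h\in H^1(p)$. Then, for all $h\in L_0^2(p)$,
$$T(h)^2\le4A\,\sigma_m(n)\,Q_p(h).$$
\end{lemma}

\begin{proof}
Let $2^J\le n<2^{J+1}$. Write $h=h_0+\dots+h_J$, where $h_j$ is the spectral projection of $h$, for the operator $\Lambda$, on $[2^j,2^{j+1})$ if $j<J$, and on $[2^J,\infty)$ if $j=J$. The second hypothesis for $j<J$ and the first one for $j=J$ give $T(h_j)^2\le A2^{j+1}\|h_j\|_p^2$. By the triangle and Cauchy--Schwarz inequalities,
$$T(h)^2\le2A\sum_{j=0}^J\frac{2^j}{m(2^j)}\ \sum_{j=0}^Jm(2^j)\|h_j\|_p^2 .$$
Since $m$ is non-decreasing, the first sum is at most $2\sigma_m(n)$ and the second is at most $Q_p(h)$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $q\not\equiv0$ be even, log-concave, Lipschitz and compactly supported. Assume that for some $\beta>0$,
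$$q\le p,\qquad |q'|\le16n\beta\,p\ \text{ a.e.},\qquad\ell(q)\le4\ell(p).$$
Then for every locally Lipschitz $g\in L^2(p)$ and every odd locally Lipschitz $w$,
$$\Big(\int g'\,w\,q\Big)^2\lesssim\sigma_m(n)\,Q_p(g)\int\big((w')^2+\beta^2w^2\big)\,q .$$
\end{lemma}

\begin{proof}
We may assume $g\in L^2_0(p)$. We have $\int g'wq=-\int gw'q-\int gwq'$, and $|\int gw'q|\le Q_p(g)^{1/2}\|w'\|_q$. It remains to estimate the seminorm $T(h)=\int|hwq'|$, which satisfies
$$T(h)^2\le\int h^2|q'|\ \int w^2|q'| .$$
The function $q$ is non-increasing in $|t|$. Integrate by parts on $[0,r]$ and on $[-r,0]$, drop the non-positive terms at $\pm r$, and let $r$ increase to the end of the support of $q$. For $h\in H^1(q)$ this gives
\begin{equation}\label{ibp}
\int h^2|q'|\le2q(0)h(0)^2+2\int|hh'|\,q .
\end{equation}
In particular $\int w^2|q'|\le2\|w\|_q\|w'\|_q$. Together with the bound on $|q'|$, we obtain
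\begin{equation}\label{T1}
T(h)^2\le16n\,\|h\|_p^2\,\big(\|w'\|_q^2+\beta^2\|w\|_q^2\big).
\end{equation}

Now let $h\in H^1(p)\cap L_0^2(p)$ and $\ell=\ell(p)$. Integrate $h(0)^2\le h(t)^2+2\int_0^t|hh'|$ against $p(t)\,dt$ over $t>0$. The tail estimate of Fact \ref{fact:1d} gives
$$\tfrac12\,\ell\,p(0)h(0)^2\le\|h\|_p^2+\ell\,\|h\|_p\|h'\|_p .$$
By \eqref{ibp}, \eqref{hLh} and $q\le p$, it follows that $\int h^2|q'|\lesssim\ell^{-1}\|h\|_p\|\Lambda h\|_p$. Since $w$ is odd, the Poincar\'e inequality for $q$ gives $\|w\|_q\le4\ell\|w'\|_q$, so that $\int w^2|q'|\le8\ell\|w'\|_q^2$. Hence
\begin{equation}\label{T2}
T(h)^2\lesssim\|h\|_p\|\Lambda h\|_p\,\|w'\|_q^2 .
\end{equation}
We conclude by \eqref{T1}, \eqref{T2} and Lemma \ref{lem:dyadic}.
\end{proof}

\section{A lower bound from order statistics}\label{sec:lower}

A random vector with density proportional to $e^{-\|x\|_\infty}$ is uniform on a cube whose size is random, with fluctuations of order $\sqrt n$. This size can be estimated by averaging the $\tau$ largest coordinates in absolute value. Along a coordinate line, the average varies at frequency about $n/\tau$. Thus different dyadic values of $\tau$ detect the same fluctuation, while their energies are almost orthogonal. We shall combine them with the best weights.

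\begin{theorem}\label{th:lower}
For every finite reflection group $W$ of $\R^n$ fixing only the origin, there is an even $W$-invariant log-concave probability measure $\mu$ with the following property. For every admissible $m$, some non-constant Lipschitz function $f$ satisfies
$$\var_\mu(f)\gtrsim\sigma_m(n)\,\En_m(f).$$
\end{theorem}

For the standard Gaussian measure and a linear function, $\En_m(f)=\var_\mu(f)$. This settles the case $n<24$, so we assume $n\ge24$.

We first define a substitute for the coordinates. By the classification of reflection groups \cite{H}, an irreducible factor of rank $d\ge9$ is of type $A_d$, $B_d$ or $D_d$. In the last two cases it acts on $\R^d$, with roots among the $e_i$ and $(e_i\pm e_j)/\sqrt2$. In the first it acts on the hyperplane $\{\sum x_i=0\}$ of $\R^{d+1}$, with roots $(e_i-e_j)/\sqrt2$. Each coordinate $i$ of such a factor will be called a \emph{site}, and we put $\xi_i(x)=|x_i|$. A factor of rank at most $8$ counts as a single site $i$, and $\xi_i(x)$ is then the Euclidean norm of the component of $x$ in that factor.

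The $\xi_i$ are seminorms, they are permuted by $W$, and $\sum_i\xi_i(x)^2=|x|^2$. Say that a root $v$ \emph{touches} $i$ if $\xi_i(v)\ne0$. Otherwise $\xi_i$ is constant along the lines parallel to $v$. From the above description:
\begin{equation}\label{touch}
\text{each root touches at most two sites, and }\sum_{v\text{ touches }i}c_v\le8\text{ for each site } i.
\end{equation}
Set $\|x\|=\max_i\xi_i(x)$, and let $\mu$ have density proportional to $e^{-\|x\|}$. A random vector of law $\mu$ can be written $X=RU$, where $U$ is uniform on the unit ball of $\|\cdot\|$ and $R$ is an independent Gamma variable of parameter $n+1$. So $\var(R)=n+1$ and $\E R^2\approx n^2$. Denote by $x_1^*\ge x_2^*\ge\cdots$ the decreasing rearrangement of the $\xi_i(x)$, continued by zeros.

\begin{fact}\label{fact:order}
For every $k\ge1$, we have $\E(1-U_k^*)^2\le128\,k^2/n^2$.
\end{fact}

\begin{proof}
The components of $U$ in different factors are independent. In each factor of type $A_d$ with $d\ge9$, group the sites in disjoint pairs, and condition on the sum of each pair and on the remaining coordinate, if there is one. A pair with sum $2b$ is then $(b+z,b-z)$, with $z$ uniform on $\{|z|\le1-|b|\}$, independently of the other pairs. Its larger absolute value is uniform on $[|b|,1]$. In the other factors, let each site form a group by itself.

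We obtain $M\ge n/8$ disjoint groups of sites whose maxima are conditionally independent. For every $u\in[0,1]$, each maximum is at least $1-u$ with conditional probability at least $u$. So for $k\le M$, the variable $1-U_k^*$ is stochastically smaller than the $k$-th smallest of $M$ independent uniform variables on $[0,1]$. The second moment of the latter is $\frac{k(k+1)}{(M+1)(M+2)}\le2k^2/M^2$. For $k>M$ the claim is trivial.
\end{proof}

Let $D$ be the set of powers of two in $[1,n/24]$. For non-negative coefficients $a=(a_\tau)_{\tau\in D}$, define
$$F_\tau(x)=\frac{x_1^*+\dots+x_\tau^*}{\tau},\qquad f_a=\sum_{\tau\in D}a_\tau F_\tau .$$
These functions are convex, $1$-homogeneous and $W$-invariant.

\begin{lemma}\label{lem:three}
We have
$$\var_\mu(f_a)\ge\frac n4\Big(\sum_\tau a_\tau\Big)^2,\qquad\En^{(0)}(f_a)\lesssim\sum_\tau a_\tau^2\,\tau,\qquad\En^{(1)}(f_a)\lesssim\sum_\tau a_\tau^2\,\tau\Big(\frac n\tau\Big)^2 .$$
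\end{lemma}

\begin{proof}
For $\tau\in D$, Fact \ref{fact:order} gives $\E F_\tau(U)\ge\E U_\tau^*\ge1-\sqrt{128}/24\ge1/2$. Conditioning on $R$, we get $\var_\mu(f_a)\ge\var(R)\,(\E f_a(U))^2$, which proves the first claim. For the other two we use that
\begin{equation}\label{schur}
\sum_{\tau,\tau'\in D}b_\tau b_{\tau'}\min(\tau,\tau')\lesssim\sum_{\tau\in D}b_\tau^2\,\tau .
\end{equation}
Indeed, the matrix $\min(2^j,2^k)/\sqrt{2^j2^k}=2^{-|j-k|/2}$ is symmetric with bounded row sums.

Fix a root $v$ and let $y=(x+S_vx)/2$ be the projection of $x$ on $v^\perp$. By convexity and invariance, $F_\tau(y)\le F_\tau(x)$. Rank the sites by decreasing values of $\xi_i(x)$, breaking ties in a fixed way. Let $I_{v,\tau}(x)$ be $1$ if $v$ touches one of the first $\tau$ sites, and $0$ otherwise. In the second case these sites have the same values at $y$, so $F_\tau(y)=F_\tau(x)$. In all cases at most two values change, so $y_k^*\ge x_{k+2}^*$ for all $k$. Summing over $k\le\tau$ gives
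$$0\le F_\tau(x)-F_\tau(y)\le I_{v,\tau}(x)\,Z_\tau(x),\qquad Z_\tau(x):=\frac2\tau\,(x_1^*-x^*_{\tau+2}).$$
Since $Z_\tau(X)\le2R(1-U^*_{\tau+2})/\tau$, Fact \ref{fact:order} shows that $\E Z_\tau(X)^2\lesssim1$. By \eqref{touch}, $\sum_vc_vI_{v,\tau}I_{v,\tau'}\le8\min(\tau,\tau')$. As $f_a(y)$ is constant on the line $x+\R v$,
$$\En^{(0)}(f_a)\le\sum_vc_v\int\Big(\sum_\tau a_\tau I_{v,\tau}Z_\tau\Big)^2d\mu\lesssim\sum_{\tau,\tau'}a_\tau a_{\tau'}\min(\tau,\tau'),$$
and the second claim follows from \eqref{schur}.

The map $x\mapsto(x_k^*)_k$ is $1$-Lipschitz for the Euclidean norms. By \eqref{schur} with $b_\tau=a_\tau/\tau$,
$$|\nabla f_a|^2\le\sum_{k\ge1}\Big(\sum_{\tau\ge k}\frac{a_\tau}\tau\Big)^2\lesssim\sum_\tau\frac{a_\tau^2}{\tau}\qquad\text{a.e.}$$
Next, $\|y+tv\|\ge|t|\,\|v\|\ge|t|/\sqrt2$, by invariance of the norm and \eqref{touch}. So $p(t)=e^{-\|y+tv\|}$ satisfies $p(t)/p(0)\le\min(1,e^{\|y\|-|t|/\sqrt2})$, whence $\ell(p)\lesssim1+\|y\|\le1+\|x\|$. Fact \ref{fact:1d} gives $\cp(\mu_{x,v})\lesssim(1+\|x\|)^2$. By \eqref{dec}, $\En^{(1)}(f_a)\lesssim\int(1+\|x\|)^2|\nabla f_a|^2d\mu$. The third claim follows since $\|X\|\le R$.
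\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We interpolate between the two energy bounds in the standard way. For $z\in[1,\infty]$, let $m_z(t)=\min(t^2,z)$. Split $a=a'+a''$, where $a'$ keeps the indices with $(n/\tau)^2\le z$. Lemma \ref{lem:three} gives
\begin{equation}\label{mz}
\En_{m_z}(f_a)\le2\En^{(1)}(f_{a'})+2z\,\En^{(0)}(f_{a''})\lesssim\sum_\tau a_\tau^2\,\tau\,m_z(n/\tau),
\end{equation}
where the term with $a''$ is absent if $z=\infty$.

Put $\omega(u)=u$ on $[0,1]$ and $\omega(u)=m(\sqrt u)$ for $u\ge1$. Let $\varphi$ be the least concave majorant of $\omega$. Admissibility gives $\omega(u)\le u$, and $\omega(u)\le\omega(u_0)(1+u/u_0)$ for all $u_0>0$. Hence $\varphi(u)=u$ on $[0,1]$, and $\varphi\le2\omega$. The derivative $\varphi'$ is non-negative and non-increasing, so it is the tail function of a probability measure $\lambda$ on $[1,\infty]$. This means that $\varphi(u)=\int\min(u,z)\,d\lambda(z)$, and so $m\le\int m_z\,d\lambda(z)\le2m$. Integrating \eqref{mz}, we find
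$$\En_m(f_a)\lesssim\sum_\tau a_\tau^2\,\tau\,m(n/\tau).$$

Choose $a_\tau=1/(\tau\,m(n/\tau))$ and set $A=\sum_\tau a_\tau$. Then $\En_m(f_a)\lesssim A$ and $\var_\mu(f_a)\ge nA^2/4$. It remains to check that $nA\gtrsim\sigma_m(n)$. We have $nA=\sum_uu/m(u)$, where $u$ runs over $n,n/2,\dots,u_0$ with $24\le u_0<48$. The integers $k\in[u,2u)$ contribute at most $2u/m(u)$ to $\sigma_m(n)$, so $\sigma_m(n)\le48+2nA$. Finally $nA\ge u_0/m(u_0)\ge1/u_0\ge1/48$.
\end{proof}

\begin{remark}\label{rem:body}
The lower bound also holds for an unconditional convex body, namely
$$\{(x,x')\in\R^n\times\R^n;\ \|x\|_\infty+\|x'\|_1\le1\}.$$
The first component of a uniform point is $RU$, with $U$ uniform on $[-1,1]^n$ and $R$ an independent Beta variable of parameters $(n+1,n)$. Now $R\le1$, $\var(R)\approx1/n$, and coordinate chords have length at most $2$. So for the functions $f_a(x)$, the three estimates of Lemma \ref{lem:three} hold, up to constants, with right-hand sides divided by $n^2$. The ratio is unchanged, and $\sigma_m(2n)\le2\sigma_m(n)$.
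\end{remark}

\section{Removing a boundary layer}\label{sec:layer}

Let now $\mu$ be any $W$-invariant log-concave probability measure. Write its density as $\rho/Z$, where $\rho=e^{-\Phi}$ and $\Phi:\R^n\to(-\infty,\infty]$ is convex, lower semi-continuous and $W$-invariant. Every orbit of $W$ has barycenter $0$. So $0$ is interior to the domain of $\Phi$ and is a minimum point, and we normalize by $\Phi(0)=0$. For $r>0$ the sets $K_r=\{\Phi\le r\}$ are $W$-invariant convex bodies with barycenter $0$, and $\rho=\int_0^\infty e^{-r}\mathbf 1_{K_r}\,dr$.

Given a root $v$ and $y\in v^\perp$, we write $p_y(t)=\rho(y+tv)$ and $f_y(t)=f(y+tv)$. Lines on which $\int p_y=0$ are ignored. By Fubini's theorem,
\begin{equation}\label{fubini}
Z\,\En_m(f)=\sum_vc_v\int_{v^\perp}Q_{p_y}(f_y)\,dy .
\end{equation}

We need a log-concave minorant of $\rho$ to which Lemma \ref{lem:line} applies. Set $\Omega=K_{64n}$ and $\delta=1/(16n)$. For $\theta\ge0$, define
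$$\Phi_\theta(x)=\sup_{z\in\Omega}\Phi(x+\theta\delta z),\qquad G_\theta=\big(e^{-\Phi_\theta}-e^{-64n}\big)_+,\qquad\tilde\rho=\int_0^1G_\theta\,d\theta .$$

\begin{lemma}\label{lem:smooth}
The function $\tilde\rho$ is log-concave, $W$-invariant, Lipschitz and supported in $\Omega$. For every root $v$ and every $y\in v^\perp$, the function $q_y(t)=\tilde\rho(y+tv)$ either vanishes identically, or satisfies the hypotheses of Lemma \ref{lem:line} with $p=p_y$ and $\beta=\|v\|_\Omega$.
\end{lemma}

\begin{proof}
The function $\Phi_\theta(x)$ is convex in $(\theta,x)$ and non-decreasing in $\theta$. The map $u\mapsto(e^{-u}-e^{-64n})_+$ is non-increasing and log-concave. So $G_\theta(x)$ is log-concave in $(\theta,x)$, and $\tilde\rho$ is log-concave by Pr\'ekopa's theorem. It is clearly invariant, supported in $\Omega$, and at most $\rho$.

For $z\in\R^n$ and $\eta=\|z\|_\Omega/\delta$, we have $z+\theta\delta\Omega\subset(\theta+\eta)\delta\Omega$. Hence $G_\theta(x+z)\ge G_{\theta+\eta}(x)$, and
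$$\tilde\rho(x+z)\ge\int_\eta^{1+\eta}G_\theta(x)\,d\theta\ge\tilde\rho(x)-16n\,\|z\|_\Omega\,\rho(x).$$
Since $\rho\le1$, this shows that $\tilde\rho$ is Lipschitz. Since $\|-v\|_\Omega=\|v\|_\Omega$, it also gives the bound on $|q_y'|$.

To compare the widths, put $\gamma(\theta)=G_\theta(y)$ and drop the index $y$. The quantity $G_\theta(y+tv)$ is at most $\gamma(\theta)$, because it is even and log-concave in $t$. It is also at most $G_0(y+tv)\le\gamma(0)p(t)/p(0)$. Take the geometric mean of these two bounds. By log-concavity of $\gamma$ and $p$,
$$G_\theta(y+tv)\le\gamma(\theta/2)\,\frac{p(t/2)}{p(0)} .$$
Integrating over $\theta\in[0,1]$ and $t\in\R$ gives $\int q\le4\,q(0)\,\ell(p)$.
\end{proof}

A function could be concentrated where $\tilde\rho$ is much smaller than $\rho$. We show that it must then have a large energy. The idea is to write the indicator of a thin shell as a radial derivative, and to split this derivative along the roots by \eqref{dec}. The reflections make every term non-negative.

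\begin{proposition}\label{prop:layer}
For every locally Lipschitz $f\in L^2(\mu)$,
$$\int f^2\rho\lesssim\int f^2\tilde\rho+\sigma_m(n)\,Z\,\En_m(f).$$
In particular $\tilde\rho\not\equiv0$.
\end{proposition}

\begin{proof}
For $r>0$ set
$$\varepsilon_r=\min\Big(\frac1{8n},\frac4r\Big),\qquad\psi_r(x)=\min\Big(\varepsilon_r,\log_+\frac1{\|x\|_{K_r}}\Big),\qquad k_{v,r}(x)=-(x\cdot v)\,\partial_v\psi_r(x).$$
The function $\psi_r$ is Lipschitz and supported in $K_r$. Along $t\mapsto y+tv$ with $y\in v^\perp$, it is even and non-increasing in $|t|$, so $k_{v,r}\ge0$. By \eqref{dec} and the homogeneity of the gauge,
$$\sum_vc_v\,k_{v,r}=-x\cdot\nabla\psi_r=\mathbf 1_{K_r\setminus e^{-\varepsilon_r}K_r}\qquad\text{a.e.}$$
Since $K_r$ has barycenter $0$, Minkowski's inclusion $-K_r\subset nK_r$ holds. By subadditivity of the gauge,
$$(x\cdot v)\,\partial_v\|x\|_{K_r}\le\|(x\cdot v)v\|_{K_r}=\tfrac12\|x-S_vx\|_{K_r}\le n\,\|x\|_{K_r},$$
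so that $k_{v,r}\le n\mathbf 1_{K_r}$. Let $\Psi$, $k_v$ and $\rho_1$ be the integrals of $\psi_r$, $k_{v,r}$ and $\mathbf 1_{e^{-\varepsilon_r}K_r}$ against $e^{-r}dr$ on $(0,\infty)$. Then, almost everywhere,
\begin{equation}\label{kv}
\sum_vc_v\,k_v=\rho-\rho_1,\qquad0\le k_v\le n\rho,\qquad0\le\Psi\le\min\Big(\frac1{8n},\frac4\Phi\Big)\rho .
\end{equation}

Restrict these functions to a line $y+\R v$, and write $p=p_y$, $\ell=\ell(p)$. As $p(0)\le1$, Fact \ref{fact:1d} gives $|t|\le\ell(1+\Phi)/2$ wherever $p>0$. With \eqref{kv}, this yields $|t|\,\Psi\le3\ell p$. For $h\in H^1(p)$ we have
\begin{equation}\label{ibp2}
\int h^2k_v\,dt=\int(h^2+2t\,hh')\,\Psi\,dt .
\end{equation}
Indeed, $p\ge e^{-r}$ on the chord of $K_r$, so $h$ belongs to the usual Sobolev space of this chord, and $\psi_r$ vanishes at its ends. We may therefore integrate by parts for each $r$, and then integrate in $r$.

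By \eqref{kv}, \eqref{ibp2} and \eqref{hLh}, the seminorm $T(h)=(\int h^2k_v\,dt)^{1/2}$ satisfies the hypotheses of Lemma \ref{lem:dyadic} with a universal $A$. Also $\int k_v\,dt=\int\Psi\,dt\le\frac1{8n}\int p$. Write $f_y=b+h$, with $b$ constant and $h\in L^2_0(p)$. Then
$$\int f_y^2\,k_v\,dt\le2b^2\int k_v\,dt+2T(h)^2\le\frac1{4n}\int f_y^2\,p\,dt+C\sigma_m(n)\,Q_p(f_y).$$
Integrate in $y$ and sum over the roots. By \eqref{fubini} and $\sum c_v=n$,
\begin{equation}\label{layer}
\int f^2(\rho-\rho_1)\le\frac14\int f^2\rho+C\sigma_m(n)\,Z\,\En_m(f).
\end{equation}

It remains to bound $\rho_1$. Let $x\in e^{-\varepsilon_r}K_r$. If $r>32n$, convexity gives $\Phi(x)\le re^{-4/r}\le r-2$. So these levels contribute at most $e^{-2}\rho(x)$ to $\rho_1(x)$. If $r\le32n$, then $e^{-\varepsilon_r}\le1-\delta$, and
$$x+\delta\Omega\subset(1-\delta)K_r+\delta K_{64n}\subset K_{r+4}.$$
This means $\Phi_1(x)\le r+4$. Since $r+4\le64n$, these levels contribute at most $e^4G_1(x)\le e^4\tilde\rho(x)$. Thus $\rho_1\le e^{-2}\rho+e^4\tilde\rho$. We insert this in \eqref{layer} and use $\frac14+e^{-2}<\frac12$. The last assertion follows by taking $f=1$.
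\end{proof}

\section{The matching upper bound}\label{sec:upper}

We rely on two results. The first is the $H^{-1}$ inequality of \cite[Lemma 1]{K}, as extended in \cite[Proposition 10]{BK}. Let $\kappa$ be a finite log-concave measure on $\R^n$. Let $f\in L^2(\kappa)$ be locally Lipschitz, with $\partial_if\in L^2(\kappa)$ and $\int\partial_if\,d\kappa=0$ for all $i$. Then
\begin{equation}\label{H-1}
\min_{b\in\R}\int(f-b)^2d\kappa\le\sum_{i=1}^n\|\partial_if\|^2_{H^{-1}(\kappa)} .
\end{equation}
Here $\|g\|_{H^{-1}(\kappa)}$ is the supremum of $\int gw\,d\kappa$ over the locally Lipschitz $w\in L^2(\kappa)$ with $\int|\nabla w|^2d\kappa\le1$. The second is the KLS theorem \cite[Theorem 1.1]{BKL}: every isotropic (centered, with identity covariance) log-concave probability measure has $\cp\lesssim1$.

Let $\tilde\mu$ be the probability measure proportional to $\tilde\rho$. It is centered, and the matrix $B=\mathrm{Cov}(\tilde\mu)^{-1/2}$ commutes with $W$. So every root is an eigenvector of $B$. The operators $\Lambda_\nu$ are invariant under dilations of the line. Hence replacing $\rho$ and $f$ by $\rho\circ B^{-1}$ and $f\circ B^{-1}$ changes neither the variance nor $\En_m$. It replaces $\tilde\rho$ by $\tilde\rho\circ B^{-1}$. We may and do assume that $\tilde\mu$ is isotropic.

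\begin{lemma}\label{lem:odd}
If $v$ is a root and $w$ is locally Lipschitz with $w\circ S_v=-w$, then
$$\|v\|_\Omega^2\int w^2\tilde\rho\lesssim\int|\nabla w|^2\tilde\rho .$$
\end{lemma}

\begin{proof}
Suppose first that $\mu$ is even. Then $\Omega=-\Omega$, and for $x\in\Omega$ we have $|x\cdot v|\,\|v\|_\Omega=\frac12\|x-S_vx\|_\Omega\le1$. So $\ell(q_y)\le2/\|v\|_\Omega$, and it suffices to apply Fact \ref{fact:1d} on each line.

In general, let $X$ have law $\tilde\mu$ and let $u$ be a unit vector. By the equivalence of moments for log-concave variables \cite{Bor},
$$\max_{x\in\Omega}x\cdot u\ge\E(X\cdot u)_+=\tfrac12\,\E|X\cdot u|\gtrsim1 .$$
So $\Omega$ contains a centered ball of universal radius, and $\|v\|_\Omega\lesssim1$. Since $w$ has mean zero, the KLS theorem gives the claim.
\end{proof}

\begin{theorem}\label{th:upper}
Let $W$ be a finite reflection group of $\R^n$ fixing only the origin, let $\mu$ be a $W$-invariant log-concave probability measure, and let $m$ be admissible. Then every locally Lipschitz $f\in L^2(\mu)$ satisfies
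$$\var_\mu(f)\lesssim\sigma_m(n)\,\En_m(f).$$
\end{theorem}

\begin{proof}
Assume first that $f$ is $W$-invariant, and let $d\kappa=\tilde\rho\,dx$. This measure has compact support. Each $\partial_vf$ is odd under $S_v$, so $\int\nabla f\,d\kappa=0$ and \eqref{H-1} applies. Its right-hand side is the trace of the quadratic form $u\mapsto\|\partial_uf\|^2_{H^{-1}(\kappa)}$. By \eqref{dec}, it equals $\sum_vc_v\|\partial_vf\|^2_{H^{-1}(\kappa)}$.

Fix a root $v$. Replacing a test function $w$ by $(w-w\circ S_v)/2$ preserves $\int w\,\partial_vf\,d\kappa$ and does not increase $\int|\nabla w|^2d\kappa$. So we may assume that $w$ is odd under $S_v$. By Lemma \ref{lem:smooth}, we can apply Lemma \ref{lem:line} on almost every line $y+\R v$. The Cauchy--Schwarz inequality in $y$ then gives
$$\Big(\int w\,\partial_vf\,d\kappa\Big)^2\lesssim\sigma_m(n)\int_{v^\perp}Q_{p_y}(f_y)\,dy\ \int\big((\partial_vw)^2+\|v\|_\Omega^2w^2\big)\,d\kappa .$$
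By Lemma \ref{lem:odd}, the last integral is at most a constant times $\int|\nabla w|^2d\kappa$. We sum over the roots and use \eqref{fubini}. For some constant $b$ we obtain
$$\int(f-b)^2\tilde\rho\lesssim\sigma_m(n)\,Z\,\En_m(f).$$
Proposition \ref{prop:layer}, applied to $f-b$, proves the theorem for invariant functions.

For general $f$ we average over the group, following \cite[Section 5]{BCE}. Let $\bar f$ be the average of the functions $f\circ g$, $g\in W$. The form $\En_m$ is convex and $W$-invariant, so $\En_m(\bar f)\le\En_m(f)$. Moreover $\var_\mu(f)=\var_\mu(\bar f)+\int(f-\bar f)^2d\mu$. By Lemma \ref{lem:group} of the Appendix,
$$\int(f-\bar f)^2d\mu\le\sum_vc_v\int\Big(\frac{f-f\circ S_v}2\Big)^2d\mu\le\En^{(0)}(f)\le\En_m(f).$$
The middle step holds because, for an even measure on a line, the variance of a function is at least that of its odd part. Since $\sigma_m(n)\ge1$, the proof is complete.
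\end{proof}

\section{An application to the Gibbs sampler}\label{sec:gibbs}

Consider the Markov chain which, from a point $x$, picks a root $v$ with probability $c_v/n$ and moves to a random point of law $\mu_{x,v}$. In the unconditional case this is the usual Gibbs sampler, called coordinate hit-and-run when $\mu$ is uniform on a convex body. For the group of the simplex, it picks two spins and resamples them given their sum. It then applies to the conservative spin systems of \cite[Section 7]{BCE} with a convex potential, to which any convex permutation-invariant interaction may be added.

\begin{corollary}\label{cor:gibbs}
Let $W$ be a finite reflection group of $\R^n$ fixing only the origin. The infimum of the spectral gap of this chain, over all $W$-invariant log-concave probability measures, is of order $n^{-2}$, with universal constants.
\end{corollary}

\begin{proof}
The chain is reversible, with Dirichlet form $\En^{(0)}/n$. This form is continuous on $L^2(\mu)$, where Lipschitz functions are dense. Apply Theorems \ref{th:lower} and \ref{th:upper} with $m\equiv1$, for which $\sigma_m(n)=n$.
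\end{proof}

No position, smoothness or strict convexity is assumed here. By Remark \ref{rem:body}, the order $n^{-2}$ cannot be improved even for unconditional convex bodies. For comparison, Kook and Vempala \cite{KV} proved that coordinate hit-and-run on any isotropic convex body has spectral gap at least $n^{-3}$, up to a logarithmic factor. To our knowledge this was also the best bound for unconditional bodies. Bodies comparable to an unconditional one are studied in \cite{F}, where the boundary is also treated through homothetic shells. Smooth, strongly log-concave measures are treated in \cite{ALZ}. The mechanism behind our example at $s=0$ is familiar in statistics: a Gibbs sampler is slow when the support of many variables depends on a common parameter (see \cite{PRS}).

\begin{remark}\label{rem:nosym}
Isotropy cannot replace the invariance in \eqref{bce}, Theorem \ref{th:upper} or Corollary \ref{cor:gibbs}. Let $\mu$ have density proportional to $e^{x_1}$ on the triangle $\{0\le x_1\le r,\ |x_2|\le x_1/r\}$. Its covariance is diagonal and tends to $\mathrm{diag}(1,1/3)$ as $r\to\infty$. So a translation and a bounded rescaling of the axes make it isotropic. Use the two diagonal directions of the new frame, and let $f=(1-x_1)_+$. The chords meeting $\{x_1\le1\}$ have length $O(1/r)$. Hence $\En^{(1)}(f)\lesssim r^{-2}\mu(x_1\le1)$, whereas $\var_\mu(f)\gtrsim\mu(x_1\le1)$.
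\end{remark}

\section{Invariances other than reflections}\label{sec:other}

The estimates of \cite{BCE} allow general isometries $R_i$. The lines are then replaced by translates of the subspaces $E_i=\mathrm{Fix}(R_i)^\perp$. The definition \eqref{energy} still makes sense, with $|\nabla g|^2$ in place of $(g')^2$ in the definition of $\Lambda_\nu$. The simplest case is $\R^{2d}=E_1\oplus E_2$ with $\dim E_i=d$, where $R_i$ changes the sign of the component $x_i\in E_i$, and $c_1=c_2=1$. Here \cite[Section 5]{BCE} gives $\var_\mu(f)\le2\En^{(1)}(f)$ for all invariant log-concave $\mu$. This time the full derivative is needed.

\begin{proposition}
Let $d\ge2$ and $f(x)=\max(|x_1|,|x_2|)$ on $E_1\oplus E_2$. Let $\mu$ have density proportional to $e^{-f}$. Then for every admissible $m$,
$$\var_\mu(f)\gtrsim\frac{d}{m(\sqrt d)}\,\En_m(f).$$
So in this setting an estimate by $\En_m$ can be dimension-free only if $\inf_{t\ge1}m(t)/t^2>0$.
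\end{proposition}

\begin{proof}
Under $\mu$, the function $f$ has the Gamma law of parameter $2d$, so $\var_\mu(f)=2d$. As in Section \ref{sec:lower}, write $X=R(U_1,U_2)$ with independent $R,U_1,U_2$, where $\E R^2\approx d^2$ and the $U_i$ are uniform on Euclidean unit balls. We have $\E(1-|U_i|)^2\le2/d^2$. Hence
$$\En^{(0)}(f)\le2\,\E\big(f(X)-|X_2|\big)^2\le2\,\E R^2\ \E(1-|U_2|)^2\lesssim1 .$$
By Bobkov's theorem \cite{Bo2}, a rotation-invariant log-concave probability measure $\nu$ on $\R^d$ satisfies $\cp(\nu)\lesssim d^{-1}\int|x|^2d\nu$. This applies to the conditional measures. Since $|\nabla f|\le1$, we get $\En^{(1)}(f)\lesssim d^{-1}\E|X|^2\lesssim d$. Admissibility gives $m(t)\le m(\sqrt d)(1+t^2/d)$, and therefore $\En_m(f)\lesssim m(\sqrt d)$.
\end{proof}

\appendix
\section*{Appendix: The spectral gap of a reflection group}

For the symmetric group, the following lemma is due to Diaconis and Shahshahani \cite{DS}. It is checked in \cite{BCE} for sign changes and dihedral groups, and it is suggested there that a similar bound holds for all reflection groups. The proof below confirms this, and gives $C_W=2$ in \eqref{bce}. The statement may well be known to specialists.

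\begin{lemma}\label{lem:group}
Let $W$ act by linear isometries on a real Hilbert space, and let $\bar f$ be the average of the orbit of a vector $f$. Then
$$\|f-\bar f\|^2\le\frac14\sum_{v\in\Ro}c_v\|f-S_vf\|^2 .$$
Equality holds for the action on $\R^n$.
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_n$ be a system of simple reflections. In every conjugacy class of reflections, the sum of the weights $c_v$ equals the number of simple reflections. This is clear for an irreducible factor with a single class. The other factors are $B_d$, $F_4$ and $I_2(2k)$ \cite{H}. Their two classes have sizes $(d,d(d-1))$, $(12,12)$ and $(k,k)$, with weights $1/d$, $1/6$ and $1/k$. They contain $(1,d-1)$, $(2,2)$ and $(1,1)$ simple reflections respectively.

The symmetric operator $N=\sum_vc_v(\id-S_v)$ commutes with $W$. On a non-trivial irreducible subspace $V$, it is therefore a scalar $\lambda$. Taking traces on $V$,
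$$\lambda\dim V=\sum_{i=1}^n\mathrm{Tr}(\id-s_i)=2\sum_{i=1}^n\mathrm{rank}(\id-s_i)\ge2\dim V,$$
because the $s_i$ generate $W$ and so have no common non-zero fixed vector in $V$. The span of the orbit of $f-\bar f$ is an orthogonal sum of such subspaces. Hence $\sum_vc_v\|f-S_vf\|^2=2\langle f,Nf\rangle\ge4\|f-\bar f\|^2$. On $\R^n$ we have $N=2\,\id$ by \eqref{dec}.
\end{proof}

\end{document}
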